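\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sm}{\mathsf{s}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Submodular Welfare with Agent Quotas under Bandit Feedback:\\ Bounded Regret at the Optimal Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the \emph{Submodular Welfare Problem} (SWP) with $M$ agents, $N$ items and per-agent quotas $b_i$, when the learner may play only feasible allocations and sees only their noisy total welfare. Known algorithms have regret of order $T^{2/3}$, at ratio $1-1/e$ without quotas and at ratio $1/3$ with them. For arbitrary quotas and adversarial valuations, we give a polynomial-time algorithm whose regret is \emph{bounded independently of $T$} at the larger ratio $1-(1-c)^{1/c}$, where $c=\min\{1/M,\min_i b_i/N\}$. For every quota profile, any fixed increase of this ratio forces linear regret for horizons exponential in $cN$. We also prove regret lower bounds that match our dependence on the number of agents.
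\end{abstract}

\section{Introduction}

A combinatorial multi-armed bandit (CMAB) asks a learner to choose a feasible set of arms in every round. Under full-bandit feedback, one noisy number is returned for the whole set. Every query is also a decision, so the learner can never evaluate an infeasible set. Offline approximation algorithms evaluate such sets routinely.

In the Submodular Welfare Problem, the feasible sets are allocations of $N$ items to $M$ agents with monotone submodular valuations. Pokhriyal, Jain and Aggarwal~\cite{PJA} formulated SWP as a multi-agent CMAB in which agent $i$ may receive at most $b_i$ items. Their main theorem bounds the $(1-1/e)$-regret of an explore-then-commit policy by $\tilde\cO((MN)^{10/3}T^{2/3})$. Recent algorithms for matroids lower this to $\tilde\cO((MN^3)^{1/3}T^{2/3})$~\cite{WZ,QA}.

These analyses, including that of~\cite{PJA}, enforce only the constraint that each item is allocated at most once. With quotas, the feasible allocations are the common independent sets of two matroids. Independent rounding then overfills bundles, and a single exchange need not preserve feasibility. The best bandit ratio we know of for this case is $1/3$~\cite{NAQ}.

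We determine the optimal ratio for the full model. Let
\begin{equation}\label{eq:par}
c=\min\Big\{\frac1M,\ \min_i\frac{b_i}{N}\Big\},\quad
\alpha_c=1-(1-c)^{1/c},\quad
K=\min\Big\{N,\sum_i b_i\Big\},\quad
D=MNK\ln\frac ec .
\end{equation}
The ratio $\alpha_c$ always exceeds $1-1/e$. It equals $3/4$ for two agents who may each take half of the items. Our contributions are the following.
\begin{itemize}
\item We round fractional allocations so that all quotas hold and each bundle is negatively associated. This lets continuous greedy run on \emph{subsets of one feasible allocation} (Section~\ref{sec:round}).
\item For arbitrary quotas we obtain $\alpha_c$-regret $\cO(\min\{D^{1/3}T^{2/3},\,MN^2D\})$ in polynomial time (Theorem~\ref{thm:main}). Even without quotas, this improves both the ratio and the regret of~\cite{PJA,WZ,QA}.
\item We show that $\alpha_c$ is asymptotically optimal for every quota profile (Theorem~\ref{thm:ratio}).
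\item We give lower bounds with explicit dependence on $M$, as asked for in~\cite{PJA} (Theorems~\ref{thm:dim} and~\ref{thm:rate}).
\end{itemize}

\section{Related Work}

\begin{table}[h]
\centering
\caption{Guarantees for SWP under full-bandit feedback with rewards in $[0,1]$. The parameters are defined in~\eqref{eq:par}, and $D=\tilde\cO(MN^2)$. The bound of~\cite{WZ} assumes noiseless rewards.}
\begin{tabular}{lcccl}
\toprule
Work & Quotas & Valuations & Ratio & Regret\\
\midrule
\cite{PJA} & no & stochastic & $1-1/e$ & $\tilde\cO((MN)^{10/3}T^{2/3})$\\
\cite{WZ,QA} & no & adversarial & $1-1/e$ & $\tilde\cO((MN^3)^{1/3}T^{2/3})$\\
\cite{QA} & no & adversarial & $M/(2M-1)$ & $\cO((MN^2)^{1/3}T^{2/3})$\\
\cite{NAQ} & yes & stochastic & $1/3$ & $\tilde\cO(\mathrm{poly}(M,N)\,T^{2/3})$\\
\midrule
Theorem~\ref{thm:main} & yes & adversarial & $\alpha_c$ & $\cO(\min\{D^{1/3}T^{2/3},MN^2D\})$\\
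Theorem~\ref{thm:main} & yes & adversarial & $\alpha_c-\epsilon$ & $\cO(D/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

Three lines of work bear on our results: offline welfare maximization, dependent rounding, and submodular bandits.

\subsection{Submodular Welfare Problem}
Continuous greedy achieves $1-1/e$ with value oracles~\cite{Von}. Its measured variant, due to Feldman, Naor and Schwartz~\cite{FNS}, gives a ratio that depends on the density of the polytope, and in particular $1-(1-1/M)^M$ for SWP. Filmus, Schwartz and Smal~\cite{FSS} obtain $1-(1-c)^{1/c}$ when a $c$ fraction of the ground set may be chosen. The expression $\alpha_c$ and the trajectory we follow come from these offline algorithms, which query infeasible sets. Our bound on the ratio adapts the hidden-partition construction of Mirrokni, Schapira and Vondr\'ak~\cite{MSV}.

\subsection{Dependent Rounding}
Bipartite dependent rounding~\cite{GKPS} gives negative correlation for products of the edge indicators at a vertex. We need it for arbitrary monotone functions, a property called weak negative regression in~\cite{QS}. We obtain it from maximum-entropy rounding~\cite{AS,AGMOS}, using the stability of matching polynomials~\cite{HL} and the theory of Borcea, Br\"and\'en and Liggett~\cite{BBL}.

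\subsection{Single/Multi-agent CMAB Framework}
Non-oblivious potentials~\cite{FW} reduce submodular maximization to online linear optimization~\cite{Zha,PA}. Bandit algorithms with regret $\tilde\cO(T^{2/3})$ are known for partition matroids~\cite{Wan} and general matroids~\cite{WZ,QA}. SWP with quotas is a case of monotone $k$-submodular maximization with individual size constraints, which is treated in~\cite{NAQ}. The lower bounds of~\cite{TJJ} concern a greedy benchmark rather than a fixed ratio.

The closest work on the online side is that of Nikolaou and Terzi~\cite{NT} and Quinn and Aggarwal~\cite{QA}. The former pay for exploration with slack in the ratio, and get $\sqrt T$ regret under a cardinality constraint. The latter show that any linearization estimable from feasible plays gives bounded regret below its ratio, and they tilt the exploration draw to control the estimate. Our online analysis uses these devices. The new ingredient is a linearization that respects quotas and has the optimal ratio. To reach that ratio exactly, we adapt partial enumeration~\cite{FW}.

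\section{Problem Statement}

\paragraph{Model.}
There are $M\ge2$ agents, $N\ge2$ items and quotas $b_i\in\{1,\dots,N\}$. Let $X=[M]\times[N]$. A set $A\subseteq X$ gives agent $i$ the bundle $A(i)=\{j:(i,j)\in A\}$. It is feasible, written $A\in\cD$, if the bundles are disjoint and $|A(i)|\le b_i$ for all $i$. A feasible set has at most $K$ pairs. By total unimodularity, the convex hull of $\cD$ is
\[
\cP=\Big\{x\in\mathbb R^X_{\ge0}:\ \sum_i x_{ij}\le1\ \ \forall j,\quad \sum_j x_{ij}\le b_i\ \ \forall i\Big\}.
\]
A welfare function has the form $f(A)=\sum_i w_i(A(i))$, where each $w_i:2^{[N]}\to\mathbb R_{\ge0}$ is monotone and submodular, $w_i(\emptyset)=0$, and $f\le1$ on $\cD$.

\paragraph{Offline Benchmark.}
The number $c\le1/2$ in~\eqref{eq:par} is the largest one with $c\one\in\cP$. Put
\[
\tau=\tau(c)=-\frac{\ln(1-c)}{c}=\sum_{n\ge0}\frac{c^n}{n+1}\in(1,2\ln2],\qquad\text{so that}\qquad \alpha_c=1-e^{-\tau}.
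\]
Since $\tau\ge1+c/2$, we have $1-1/e+c/7\le\alpha_c\le3/4$.

\paragraph{Online Learning Protocol.}
Welfare functions $f_1,\dots,f_T$ are fixed in advance, and $T$ is known. In round $t$ the learner plays $A_t\in\cD$. It observes only a reward $r_t\in[-\sigma,1]$, drawn afresh from a law that depends on $(t,A_t)$ and has mean $f_t(A_t)$. The default is $\sigma=0$. We also treat \emph{signed noise}, $\sigma=1$. An instance is \emph{stochastic} if the reward laws do not depend on $t$. The model of~\cite{PJA} is the stochastic case with $\sigma=0$.

\paragraph{Regret for Submodular Welfare Problem.}
The expected $\alpha$-regret is
\[
\cR_\alpha(T)=\alpha\max_{O\in\cD}\sum_{t=1}^Tf_t(O)-\E\sum_{t=1}^Tf_t(A_t).
\]

\section{Rounding Guarantee for the Submodular Welfare Problem}\label{sec:round}

From here through Lemma~\ref{lem:value} we work slightly more generally. We allow a single agent, any $c\in(0,1/2]$ with $c\one\in\cP$, and an additive constant $f(\emptyset)\ge0$ in the welfare. This is needed when one item is assigned in advance.

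\paragraph{Continuous Greedy for Submodular Welfare.}
Fix an accuracy $\rho\in(0,1/10]$. Let $\ell=(1-\rho)\tau$ and $\cK=\{x\in\cP:x\ge\rho c\one\}$. A direction $x\in\cK$ defines a trajectory and its endpoint,
\[
y_p(s)=1-e^{-sx_p}\quad(0\le s\le\ell),\qquad z_p=y_p(\ell),\qquad p\in X.
\]
Offline, one samples pairs independently with probabilities $y(s)$ and rounds at the end. We round $z$ first, and recover the trajectory by deleting pairs.

\subsection{Negatively Dependent Allocations}

\begin{definition}[Cover]\label{def:cover}
A distribution $\mu$ on $\cD$ is a \emph{cover} of $z$ if, for $A\sim\mu$ and every $p=(i,j)$,
\begin{enumerate}
\item[(i)] $z_p\le\Prb(p\in A)\le(1+\rho)z_p$, and
\item[(ii)] $\one[p\in A]$ has nonnegative covariance with every nonincreasing function of $A(i)\setminus\{j\}$.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (ii) concerns one bundle at a time. Pairs of different agents may be positively correlated, and for some $z$ this is unavoidable. It is harmless because welfare is a sum over agents.
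\end{remark}

Give agent $i$ a set of $b_i$ slots. For $\lambda\in\mathbb R_{>0}^X$, join each slot of $i$ to item $j$ by an edge of weight $\lambda_{ij}$. Draw a matching, of any size, with probability proportional to the product of its weights. Let $\mu_\lambda$ be the law of the resulting allocation.

\begin{lemma}[Negative dependence]\label{lem:na}
For every $\lambda$, the distribution $\mu_\lambda$ satisfies condition (ii).
\end{lemma}

\begin{theorem}[Rounding]\label{thm:cover}
For every $x\in\cK$, some $\mu_\lambda$ is a cover of $z$. In time polynomial in $M$, $N$, $1/(\rho c)$ and $\log(1/\zeta)$, one can find such a $\lambda$ with probability $1-\zeta$ and sample from $\mu_\lambda$ within total variation distance $\zeta$.
\end{theorem}

\begin{proof}[Proof sketch]
The generating polynomial of each bundle is real stable, which gives Lemma~\ref{lem:na}. The choice of $\tau$ places $z$ inside $\cP$, and coordinate ascent fits the marginals. Full proofs are in Appendix~\ref{app:round}.
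\end{proof}

\subsection{Continuous Greedy with Feasible Queries}

Draw $A$ from a cover of $z$. Form $R_s\subseteq A$ by keeping each $p\in A$ independently with probability $y_p(s)/z_p$. Every $R_s$ is feasible. Write $\partial_pf(R)=f(R\cup\{p\})-f(R\setminus\{p\})$, put $s_0=\rho\tau$ and $s_1=\ell-\rho\tau$, and define
\begin{equation}\label{eq:h}
h_p(s)=\frac{1-y_p(s)}{z_p}\,\E\big[\one[p\in A]\,\partial_pf(R_s)\big],\qquad
h=\int_{s_0}^{s_1}e^{s-s_1}h(s)\,ds .
\end{equation}
Let $B_f(O)=\alpha_cf(O)+(1-\alpha_c)f(\emptyset)$.

\begin{lemma}[Linearization]\label{lem:lin}
For $O\in\cD$, the point $o=(1-\rho)\one_O+\rho c\one$ lies in $\cK$ and
\[
\langle h,o-x\rangle\ge(1-4\rho)B_f(O)-\E f(A).
\]
\end{lemma}

\begin{proof}[Proof sketch]
The learner sees the marginal value of $p$ only when $p\in A$. By condition (ii), this conditioning can only raise its expectation, so the differential inequality of continuous greedy still holds. See Appendix~\ref{app:lin}.
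\end{proof}

\section{Algorithmic Framework and Analysis}

\subsection{MA-CMAB for Social Welfare with Quotas}

Algorithm~\ref{alg} runs mirror ascent on $x$. One exploration round estimates all coordinates of $h$. Let $W(A)=\sum_{p\in A}1/z_p$, and let $\varphi(s)=1/(\pi\sqrt{s(\ell-s)})$ be the arcsine density on $(0,\ell)$. After playing $R_s$ and observing $r$, set
\begin{equation}\label{eq:est}
\hat h_p=r\,\frac{MN}{W(A)}\,\frac{e^{s-s_1}\one[s_0\le s\le s_1]}{\varphi(s)}\,\xi_p,\qquad
\xi_p=\begin{cases}
\dfrac{1-y_p(s)}{y_p(s)},&p\in R_s,\\[2mm]
-\dfrac{1-y_p(s)}{z_p-y_p(s)},&p\in A\setminus R_s,\\[2mm]
0,&p\notin A.
\end{cases}
\end{equation}
For vectors, write $\KL(u\|x)=\sum_p(u_p\ln(u_p/x_p)-u_p+x_p)$.

\begin{algorithm}[h]
\caption{\textsc{Round-and-Thin}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\rho\le1/10$, step parameter $\gamma\in(0,\rho]$, exploration probability $q$.
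\STATE Set $x_1=c\one$ and $\eta=\gamma/(21MN)$.
\FOR{$t=1,\dots,T$}
\STATE Compute a cover $\mu_t$ of the vector $z$ defined by $x_t$.
\STATE \textbf{Exploitation} (probability $1-q$): play $A\sim\mu_t$ and keep $x_{t+1}=x_t$.
\STATE \textbf{Exploration} (otherwise): draw $A$ with probability proportional to $\mu_t(A)W(A)$, draw $s\sim\varphi$, and play $R_s$. Form $\hat h$ by~\eqref{eq:est} and set $x_{t+1}=\arg\max_{x\in\cK}\{\eta\langle\hat h,x\rangle-\KL(x\|x_t)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The tilted draw is made by rejection, accepting $A$ with probability $W(A)\min_pz_p/N$. A trial succeeds with probability at least $\min_pz_p\ge\rho c/3$. As is customary, we treat real arithmetic and the convex projection as exact.

We analyze the algorithm with exact covers and samples. By Theorem~\ref{thm:cover}, an implementation taking time $\mathrm{poly}(M,N,1/\rho,\log T)$ per round can be coupled to it with probability $1-1/T$. This adds at most $1$ to the regret.

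\section{Offline to Online Regret}

\subsection{Notation Overview}
Let $v_t=\E_{A\sim\mu_t}f_t(A)$ be the value of exploiting in round $t$. Let $h_t$ be the vector~\eqref{eq:h} for $f_t$, $x_t$ and $\mu_t$. We write $\E_t$ for expectation given the past, the cover $\mu_t$, and the event that round $t$ explores.

\subsection{Regret Decomposition}

\begin{lemma}[Exploration bound]\label{lem:est}
There is a scalar $\nu_t\in[1-\rho,1]$, determined by $x_t$ and $\mu_t$, such that
\[
\E_t\hat h=\nu_th_t,\qquad \|\hat h\|_\infty\le\frac{9MN}{\sqrt\rho},\qquad
\E_t\sum_px_{t,p}\hat h_p^2\le21MN(v_t+\sigma).
\]
\end{lemma}

\begin{lemma}[Exploitation bound]\label{lem:value}
For every $O\in\cD$,
\[
\sum_{t=1}^T\E v_t\ge(1-6\rho)\sum_{t=1}^TB_{f_t}(O)-\frac{21D}{\gamma q}-\gamma\sigma T .
\]
\end{lemma}

\begin{proof}[Proof sketch]
The first lemma is a direct computation. The second combines it with Lemma~\ref{lem:lin} and the mirror ascent inequality. See Appendix~\ref{app:decomp}.
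\end{proof}

\subsection{Final MA-CMAB Regret Bound for SWP}

\begin{theorem}[Regret for SWP with quotas]\label{thm:main}
Let the quotas be arbitrary, with $c,\alpha_c,D$ as in~\eqref{eq:par}. Each bound below is achieved, for all sequences of welfare functions, by a polynomial-time policy that plays only feasible allocations. The implied constants are absolute.
\begin{enumerate}
\item[(a)] For $\sigma\in\{0,1\}$, $\ \cR_{\alpha_c}(T)=\cO(D^{1/3}T^{2/3})$.
\item[(b)] For $\sigma=0$, $\ \cR_{\alpha_c}(T)=\cO(MN^2D)$, whatever the horizon.
\item[(c)] For $0<\epsilon\le1/2$, $\ \cR_{\alpha_c-\epsilon}(T)$ is $\cO(D/\epsilon^2)$ if $\sigma=0$, and $\cO(\sqrt{DT/\epsilon})$ if $\sigma=1$. Taking $\epsilon=c/7$ covers the ratio $1-1/e$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Parts (a) and (c) follow by tuning Lemma~\ref{lem:value}. For (b), we pick a random item and run one extra learner for each possible owner. This raises the ratio by $\Omega(1/N)$, which pays for exploration. See Appendix~\ref{app:main}.
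\end{proof}

\subsection{Lower Bounds}

Let $\cR^*_\alpha(T)$ be the minimax $\alpha$-regret over stochastic instances with the given $M$, $N$ and quotas. No limit is placed on computation.

\begin{theorem}[Optimality of the ratio]\label{thm:ratio}
Let the quotas be arbitrary, with $k=\lfloor cN\rfloor\ge1$, and let $0<\epsilon\le1-\alpha_c$. If $T\le\frac{\epsilon}{3M}e^{2k\epsilon^2/9}$, then $\cR^*_{\alpha_c+\epsilon}(T)\ge\epsilon T/3$.
\end{theorem}

\begin{theorem}[Dependence on the dimensions]\label{thm:dim}
Suppose $b_i\ge K/M$ for all $i$, as holds for any equal quotas, and let $\alpha\ge0.6$. Then $\cR^*_\alpha(T)$ is $\Omega(\min\{T,MNK\})$ if $\sigma=0$, and $\Omega(\min\{T,\sqrt{MNKT}\})$ if $\sigma=1$.
\end{theorem}

\begin{theorem}[Dependence on the horizon]\label{thm:rate}
Suppose $\sigma=1$, $b_i\ge N/M$ for all $i$, and $N\ge CM^3\ln(MT)$ for a large absolute constant $C$. Then
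\[
\cR^*_{1-1/e}(T)=\Omega\big(\min\{T,\ (MN^2)^{1/3}T^{2/3},\ MN\sqrt T\}\big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The first theorem hides an optimal bundle, and the second uses additive valuations. The third adds low-value items that must be identified to reach $1-1/e$, and that can be tested only by withholding valuable items from an agent. See Appendices~\ref{app:ratio}--\ref{app:rate}.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:dim}, part (c) is therefore tight up to a logarithmic factor for fixed $\epsilon$, whenever it is below the trivial bound $T$. Under those of Theorem~\ref{thm:rate}, parts (a) and (c) give the minimax $(1-1/e)$-regret up to a factor $\cO(\sqrt{\log M})$.

\section{Conclusion}
Under arbitrary quotas, a learner that sees only the total welfare of feasible allocations can earn the fraction $1-(1-c)^{1/c}$ of the optimum with bounded regret, and this fraction is asymptotically best possible. Three questions remain. We do not claim that the bound $MN^2D$ at the threshold is tight. Our $T^{2/3}$ lower bound uses signed noise, so nonnegative rewards may allow a better intermediate rate. Finally, our sampler is polynomial but slow, and a combinatorial construction of covers would be useful.

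\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Construction of Covers}\label{app:round}

A real polynomial is \emph{stable} if it is nonzero whenever all variables have positive imaginary part. We use three facts from~\cite{BBL}.
\begin{enumerate}
\item[(F1)] The following operations give a stable polynomial or zero: differentiation, fixing a variable at a real value, real affine substitutions with positive slope, and coefficientwise limits of bounded degree.
\item[(F2)] The homogenization of a stable polynomial with nonnegative coefficients is stable.
\item[(F3)] If a random set $S$ has a stable generating polynomial $\E\prod_{j\in S}v_j$, then it is negatively associated. That is, nondecreasing functions of disjoint sets of coordinates have nonpositive covariance.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:na}]
First, an operator $1+\sum_ja_j\,\partial/\partial v_j$ with all $a_j>0$ preserves stability. Let $F$ be stable, and fix a point with all imaginary parts positive. As a polynomial in $v_j$ alone, $F$ has roots $\omega$ with $\operatorname{Im}\omega\le0$. So $F^{-1}\partial F/\partial v_j=\sum_\omega(v_j-\omega)^{-1}$ is zero or has negative imaginary part. Hence $1+\sum_ja_jF^{-1}\partial F/\partial v_j$ equals $1$ or is not real, and it does not vanish.

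Fix an agent $i$ and write $b=b_i$. By the above,
\[
F(v)=\prod_{i'\ne i}\Big(1+\sum_j\lambda_{i'j}\frac{\partial}{\partial v_j}\Big)^{b_{i'}}\ \prod_jv_j
\]
is stable. It is the sum, over matchings of the other agents' slots, of the weight times the product of $v_j$ over unmatched items. By (F1),
\[
F(1+\lambda_{i1}v_1,\dots,1+\lambda_{iN}v_N)=\sum_Sq_Sv^S
\]
is stable. Here $q_S$ is $\prod_{j\in S}\lambda_{ij}$ times the total weight of the other agents' matchings that avoid $S$. Counting the placements of $S$ in the slots of $i$ gives
\[
\Prb(A(i)=S)\ \propto\ \frac{b!}{(b-|S|)!}\,q_S\qquad(|S|\le b).
\]
For $L\ge N$, the polynomial $\sum_Sq_Sv^Su^{L-|S|}$ is stable by (F2). Differentiate it $L-b$ times in $u$, set $u=1$, replace $v$ by $Lv$, and multiply by $b!/L!$. The result is
\[
\sum_{|S|\le b}\frac{L^{|S|}(L-|S|)!}{L!}\cdot\frac{b!}{(b-|S|)!}\,q_Sv^S .
\]
The first fraction tends to $1$ as $L\to\infty$, and $q_\emptyset>0$. By (F1), the generating polynomial of $A(i)$ is stable. Now (F3) gives condition (ii).
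\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
\textbf{Feasibility.} The concave function $u\mapsto1-e^{-\tau u}$ has value $c$ and slope $a=\tau(1-c)\in(0,1)$ at $u=c$. Thus $1-e^{-\tau x_p}\le ax_p+(1-a)c$, and the vector on the right lies in $\cP$. For $s\le\tau$,
\[
\frac{d\ln(1-e^{-sx_p})}{d\ln s}=\frac{sx_p}{e^{sx_p}-1}\ge\frac13 .
\]
Hence $1-e^{-\tau x_p}\ge(1-\rho)^{-1/3}z_p\ge(1+\rho/3)z_p$. Put $\kappa=\rho\min_pz_p/3\ge\rho^2c/9$ and $z^+=z+\kappa\one$. Since $\cP$ is down-closed, $z^+\in\cP$. It suffices to find $\lambda$ whose marginals are all within $\kappa$ of $z^+$.

\textbf{Fitting the marginals.} Let $Z(\lambda)$ be the total weight of all matchings, and let $\Psi(\vartheta)=\langle z^+,\vartheta\rangle-\ln Z(e^\vartheta)$. We have $\Psi\le0$, because $\ln Z(e^\vartheta)\ge\max_{A\in\cD}\langle\one_A,\vartheta\rangle$ and $z^+\in\cP$. Also $\Psi(0)\ge-N\ln(1+MN)$. The first derivative of $\Psi$ in coordinate $p$ is $z_p^+-\Prb(p\in A)$, and the second is at least $-1/4$.

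Start at $\vartheta=0$ and estimate all marginals within $\kappa/4$ by sampling. If every estimate is within $3\kappa/4$ of its target, stop. Otherwise some derivative has magnitude at least $\kappa/2$ and known sign. Moving that coordinate by $2\kappa$ raises $\Psi$ by at least $\kappa^2/2$. So the procedure stops within $2N\ln(1+MN)/\kappa^2$ steps, and $\|\vartheta\|_\infty$ stays polynomially bounded.

\textbf{Sampling.} Perfect matchings of a bipartite graph with nonnegative weights can be sampled in proportion to their weight, within total variation $\zeta$, in time polynomial in the input size and $\log(1/\zeta)$~\cite{JSV}. Add a private dummy slot for each item. Then add $\sum_ib_i$ dummy items adjacent to all slots, and give all new edges weight $1$. Each original matching extends to exactly $(\sum_ib_i)!$ perfect matchings, so this samples $\mu_\lambda$.
\end{proof}

\section{Linearization}\label{app:lin}

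\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $V(s)=\E f(R_s)$. It is nondecreasing, with $V(0)=f(\emptyset)$ and $V(\ell)=\E f(A)$. Given $A$, the expectation is multilinear in the probabilities $y_p(s)/z_p$, and $y_p'=x_p(1-y_p)$. Therefore
\begin{equation}\label{eq:V}
V'(s)=\langle h(s),x\rangle .
\end{equation}

Fix $p=(i,j)$ and $s$, and let $g=\E[\partial_pf(R_s)\mid A]\ge0$. Since welfare is a sum over agents, $g$ depends only on $A(i)\setminus\{j\}$. It is nonincreasing by submodularity. Definition~\ref{def:cover} gives $\E[\one[p\in A]g]\ge z_p\E g$. Hence
\[
\E[f(R_s\cup\{p\})-f(R_s)]
=\E g-\frac{y_p(s)}{z_p}\E[\one[p\in A]g]
\le\frac{1-y_p(s)}{z_p}\E[\one[p\in A]g]=h_p(s).
\]
The possibly infeasible set $R_s\cup\{p\}$ appears only in the analysis. Summing over $p\in O$ and using that $f$ is monotone and submodular on $2^X$, we get $\langle h(s),\one_O\rangle\ge f(O)-V(s)$.

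Subtract~\eqref{eq:V}, multiply by $e^{s-s_1}$ and integrate. With $a=1-e^{-(1-3\rho)\tau}$,
\[
\langle h,\one_O-x\rangle\ge af(O)+(1-a)V(s_0)-V(s_1).
\]
By concavity, $(1-3\rho)\alpha_c\le a\le\alpha_c$. So the right side is at least $(1-3\rho)B_f(O)-\E f(A)$.

Finally, $o$ is a convex combination of points of $\cP$ and $o\ge\rho c\one$, so $o\in\cK$. We have $h\ge0$, and $\langle h,x\rangle\le\E f(A)$ by~\eqref{eq:V}. Thus
\[
\langle h,o-x\rangle\ge(1-\rho)\langle h,\one_O-x\rangle-\rho\langle h,x\rangle\ge(1-4\rho)B_f(O)-\E f(A).\qedhere
\]
\end{proof}

\section{Exploration and Exploitation Bounds}\label{app:decomp}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
We drop the index $t$. Put $\nu=MN/\E_\mu W$. Condition (i) gives $1/(1+\rho)\le\nu\le1$. The tilted law has density $\nu W/(MN)$ with respect to $\mu$.

\textbf{Mean.} Given $A$ and $s$, a pair $p\in A$ is kept with probability $y_p/z_p$, independently of the others. So
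\[
\E[f(R_s)\xi_p\mid A,s]=\one[p\in A]\,\frac{1-y_p}{z_p}\,\E[\partial_pf(R_s)\mid A,s].
\]
Averaging over $A$ and $s$ gives $\E\hat h=\nu h$.

\textbf{Size.} We have $e^u-1\ge u$, and $1-e^{-u}\ge u/2$ for $0\le u\le2\ln2$. Hence
\begin{equation}\label{eq:xi}
\frac{1-y_p}{y_p}\le\frac1{sx_p},\qquad
\frac{1-y_p}{z_p-y_p}=\frac1{1-e^{-(\ell-s)x_p}}\le\frac2{(\ell-s)x_p}.
\end{equation}
For $p\in A$ we have $1/W(A)\le z_p\le\ell x_p$. For $s\in[s_0,s_1]$, both $s$ and $\ell-s$ lie in $[\rho\tau,\tau]$. Therefore
\[
|\hat h_p|\le MN\,\frac{2\pi\ell\sqrt{s(\ell-s)}}{\min\{s,\ell-s\}}\le\frac{9MN}{\sqrt\rho}.
\]

\textbf{Second moment.} By~\eqref{eq:xi},
\[
\sum_px_p\E[\xi_p^2\mid A,s]\le W(A)\Big(\frac1s+\frac2{\ell-s}\Big).
\]
Given $A$, $s$ and $R_s$, we have $\E r^2\le f(R_s)+\sigma\le f(A)+\sigma$. This uses $r^2\le r$ when $\sigma=0$ and $r^2\le1$ when $\sigma=1$. The powers of $W(A)$ cancel against the tilt, leaving
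\[
\E\sum_px_p\hat h_p^2\le MN(v+\sigma)\int_0^\ell\frac1{\varphi(s)}\Big(\frac1s+\frac2{\ell-s}\Big)ds .
\]
The integral equals $3\pi^2\ell/2\le21$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
In an exploration round, $x_{t+1}$ is the $\KL$-projection of $(x_{t,p}e^{\eta\hat h_p})_p$ onto $\cK$. Projection does not increase the divergence from $o\in\cK$. Lemma~\ref{lem:est} and $\gamma\le\rho$ give $\eta\|\hat h\|_\infty\le1$. Using $e^u\le1+u+u^2$ for $u\le1$, we obtain
\[
\eta\langle\hat h,o-x_t\rangle\le\KL(o\|x_t)-\KL(o\|x_{t+1})+\eta^2\sum_px_{t,p}\hat h_p^2 .
\]
Points of $\cP$ have coordinates at most $1$ and coordinate sum at most $K$. So $\KL(o\|c\one)\le K\ln(e/c)$. Sum over exploration rounds, take expectations and divide by $\eta q$:
\[
\sum_t\E[\nu_t\langle h_t,o-x_t\rangle]\le\frac{21D}{\gamma q}+\gamma\sum_t(\E v_t+\sigma).
\]
By Lemma~\ref{lem:lin}, the $t$-th term on the left is at least $(1-5\rho)B_{f_t}(O)-\E v_t$. Rearrange and divide by $1+\gamma\le1+\rho$.
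\end{proof}

\section{Proof of the MA-CMAB Regret Bound for SWP}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F=\sum_tf_t$, and let $O$ maximize $F$ over $\cD$.

\textbf{Parts (a) and (c).} Take $q=\rho$. Exploration rounds have nonnegative welfare, so Lemma~\ref{lem:value} gives
\[
\E\sum_tf_t(A_t)\ge(1-7\rho)\alpha_cF(O)-\frac{21D}{\gamma\rho}-\gamma\sigma T .
\]
For (a), take $\gamma=\rho=(D/T)^{1/3}$. If this exceeds $1/10$, the trivial bound $T$ suffices. For (c), take $\rho=\epsilon/7$. When $\sigma=0$, set $\gamma=\rho$. When $\sigma=1$, set $\gamma=\sqrt{D/(\rho T)}$ if this is at most $\rho$. Otherwise $T<D/\rho^3$, so $D^{1/3}T^{2/3}\le\sqrt{DT/\rho}$ and (a) applies.

\textbf{The policy for (b).} Let $\rho=\gamma=1/(720N)$ and $q=\rho/(M+1)$. Draw an item $j$ uniformly at the start. Run $M+1$ copies of Algorithm~\ref{alg}. Copy $0$ treats the original problem. Copy $i\ge1$ always gives $j$ to agent $i$. It allocates the other items, with $b_i$ lowered by one and with welfare $A\mapsto f_t(A\cup\{(i,j)\})$.

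If $b_i=1$, copy $i$ drops agent $i$ and uses the parameter $c_i=c$. Otherwise it uses $c_i=\min\{c,(b_i-1)/(N-1)\}$. In both cases $c_i\one$ lies in its polytope, and
\[
c_i\ge c/2,\qquad c_i\ge c-\frac{1-c}{N-1}.
\]
In particular its value of $D$ is at most twice the original one.

In each round, each copy is selected to explore with probability $q$, and at most one is selected. With the remaining probability $1-\rho$, the algorithm Exp3 picks a copy, whose exploitation allocation is played. With $n$ arms, rewards in $[0,1]$ and parameter $\rho$, Exp3 earns in expectation at least $1-2\rho$ times the total reward of any fixed arm, minus $n\ln n/\rho$~\cite[Theorem~3.1]{ACFS}. The states of the copies do not depend on exploitation rounds. Conditional on those states and on the schedule, Exp3 faces a reward table that can be drawn in advance, so this bound applies.

\textbf{The gain in ratio.} The function $\tau$ is convex and increasing, and
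\[
(1-c)\tau'(c)=\sum_{n\ge0}\frac{c^n}{(n+1)(n+2)}\le\frac23 .
\]
With $u=1/(N-1)\le1$, this gives $1-\alpha_{c_i}\le(1-\alpha_c)e^{2u/3}\le(1-\alpha_c)(1+0.95u)=:\chi$.

Let $O^j$ be the set of pairs of $O$ that involve item $j$. If $O^j=\{(i,j)\}$, apply Lemma~\ref{lem:value} to copy $i$ with comparator $O\setminus O^j$. If $O^j$ is empty, apply it to copy $0$ with comparator $O$. In both cases the benchmark $\sum_tB$ in that lemma is at least
\[
F(O)-\chi\,(F(O)-F(O^j)).
\]
Submodularity gives $\E_jF(O^j)\ge F(O)/N$. Also $(1+0.95u)(1-1/N)=1-1/(20N)$ and $1-\alpha_c\ge1/4$. So the expected benchmark is at least $(\alpha_c+1/(80N))F(O)$.

Combining the factors $1-6\rho$, $1-\rho$ and $1-2\rho$, we get
\[
\E\sum_tf_t(A_t)\ge(1-9\rho)\Big(\alpha_c+\frac1{80N}\Big)F(O)-\frac{42(M+1)D}{\rho^2}-\frac{(M+1)\ln(M+1)}{\rho}.
\]
Since $9\rho=1/(80N)$, the right side is at least $\alpha_cF(O)-\cO(MN^2D)$.
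\end{proof}

\section{Optimality of the Ratio}\label{app:ratio}

In the remaining appendices the instance is random and we bound the average regret. We may therefore fix the learner's random bits. Notation is local to these appendices, and $c_0,c_1,c_2$ denote positive absolute constants.

For $m\ge2$ and $0<\delta<1/2$, let $G(x)=1-(1-x/m)_+^m$. For $a\in[0,1]$, $d\ge0$ and $x=a+d$, define
\[
\phi(a,d)=\begin{cases}1-G(x),&a\le x/m+\delta,\\[1mm]
(1-a+\delta)\big(1-\frac{d+\delta}{m-1}\big)^{m-1},&a>x/m+\delta.\end{cases}
\]

\begin{lemma}\label{lem:phi}
The function $\phi$ takes values in $[0,1]$, is $C^1$ and nonincreasing, and has $\phi(0,0)=1$. Both partial derivatives are nondecreasing in both variables. If $m\ge10$ and $x\le3$, then $\phi_{ad},\phi_{dd}\ge c_0(1-a)$ on each piece.
\end{lemma}

\begin{proof}
Put $P=a-\delta$ and $Q=(d+\delta)/(m-1)$, so that $x=P+(m-1)Q$. On the second piece $0<Q<P<1$, and
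\[
\phi_a=-(1-Q)^{m-1},\qquad \phi_d=-(1-P)(1-Q)^{m-2}.
\]
On the first piece both derivatives equal $-(1-x/m)_+^{m-1}$. On the boundary $P=Q=x/m$, so values and derivatives agree. The monotonicity claims can be read from these formulas. For the last claim, differentiate once more and use $x/m\le3/m$, $Q\le4/(m-1)$ and $1-P\ge1-a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $m=1/c$ and $\delta=\epsilon/3$. If $c=1/M$, all agents are active. Take a set $H$ of $Mk$ items and partition it uniformly into $k$-sets $O_1,\dots,O_M$. If $c<1/M$, only one agent $i$, with $b_i=cN=k$, is active. Then take $H=[N]$ and a uniform $k$-set $O_i$. In both cases $|H|=mk$.

For a bundle $S$ of an active agent $i$, put $a=|S\cap O_i|/k$ and $d=|(S\cap H)\setminus O_i|/k$. Let $f$ be the average of $1-\phi(a,d)$ over active agents, and use Bernoulli rewards. This is a welfare function by Lemma~\ref{lem:phi}. The sets $O_i$ form a feasible allocation of value at least $1-\delta$.

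Consider a reference run in which $1-\phi$ is replaced by $G(x)$. The average of $x$ over active agents is at most $1$. By concavity, every round has mean reward at most $G(1)=\alpha_c$. The reference run is independent of the sets $O_i$. By Hoeffding's inequality for sampling without replacement, each bundle played has $a>x/m+\delta$ with probability at most $e^{-2k\delta^2}$. The two runs can be coupled until this first happens. So the regret is at least
\[
T\big[(\alpha_c+\epsilon)(1-\delta)-\alpha_c-MTe^{-2k\delta^2}\big]\ge\epsilon T/3.\qedhere
\]
\end{proof}

\section{Dependence on the Dimensions}\label{app:dim}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $\beta=1/100$ and $\theta\in(0,1]$. Put each pair in a set $\Gamma$ independently with probability $\beta K/(MN)$, and let
\[
f(A)=\frac{\theta}{4K}\Big(|A\cap\Gamma|+\frac{\beta}{25}|A|\Big)\le\frac12\qquad(A\in\cD).
\]
Rewards take values in $\{0,1\}$ if $\sigma=0$, and in $\{-1,1\}$ if $\sigma=1$.

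Keep a pair $(i,j)\in\Gamma$ if no other pair of $\Gamma$ uses $j$ and fewer than $b_i$ others use $i$. By Markov's inequality, each condition fails with probability at most $\beta$. The kept pairs are feasible, and their expected number is at least $0.98\beta K$.

For each pair $p$, stop the run just before the first round $t$ in which $\sum_{t'\le t:\,p\in A_{t'}}1/|A_{t'}|$ would exceed $50T/(MN)$. Let $Y_p=1$ if this happens. Otherwise let $Y_p$ be the fraction of rounds in which $p$ is played. Over the full run these sums total at most $T$, so at most $MN/50$ pairs are stopped. Hence $\sum_pY_p\le MN/50+K\le0.52MN$.

Fix $\Gamma\setminus\{p\}$. Adding $p$ to $\Gamma$ changes the mean reward of $A\ni p$ by $\theta/(4K)$, and that mean is at least $\theta\beta|A|/(100K)$. Bounding relative entropy by the $\chi^2$-divergence, such a round contributes $\cO(\theta^{1+\sigma}/(K|A|))$. For $\sigma=1$ this uses $|A|\le K$. By the chain rule, the two stopped runs have relative entropy $\cO(\theta^{1+\sigma}T/(MNK))$.

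Choose the largest $\theta\le1$ for which $\theta^{1+\sigma}T/(MNK)$ is at most a small constant. Pinsker's inequality then gives $\E[Y_p\mid p\in\Gamma]\le\E Y_p+0.01$. So the learner plays on average at most $0.53\beta K$ pairs of $\Gamma$ per round. Its regret is at least
\[
\frac{\theta\beta T}{4}\,(0.6\cdot0.98-0.53-0.04)=\Omega(\theta T).\qedhere
\]
\end{proof}

\section{Dependence on the Horizon}\label{app:rate}

We prove Theorem~\ref{thm:rate}. Theorem~\ref{thm:dim} covers bounded $M$, so assume that $M$ exceeds a large constant. Let $\epsilon_0\le1/2$ be a small constant, and set
\[
\beta=\frac1{100},\quad k=\Big\lfloor\frac N{101M}\Big\rfloor,\quad m=\frac{\beta M}2,\quad
\epsilon\in\Big[\frac{1000}m,\epsilon_0\Big],\quad \delta=\frac{\epsilon}{1000},\quad\theta\in(0,1].
\]
Then $\delta\ge1/m$. By the hypothesis on $N$, $k\delta^2$ is at least a large multiple of $\ln(MT)$.

\paragraph{The instance.}
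Take disjoint sets $H$ of $Mk$ heavy items and $L$ of $Mk/\beta$ light items. Other items have no value. Independently for each agent $i$, put each heavy item in $C_i$ with probability $\beta$, and each light item in $Z_i$ with probability $\beta/M$. A heavy item lying in at least $m$ of the sets $C_i$ picks its owner uniformly among those agents. Let $O_i\subseteq C_i$ consist of the first $k$ items owned by $i$, or all of them if there are fewer.

For a bundle $S$ of agent $i$, put
\[
x=\frac{|S\cap H|}k,\quad u=\frac{|S\cap C_i|}k,\quad a=\frac{|S\cap O_i|}k,\quad
y=\frac{\beta^2|S\cap L|}k,\quad z=\min\Big\{1,\frac{|S\cap Z_i|}k\Big\},
\]
and let $v=x-u$ and $d=x-a$. Fix a smooth convex function $\sm$ with $\sm(t)=t_+$ for $|t|\ge\beta$. Then $0\le\sm'\le1$ and $\sm(t)\ge t_+$. Define
\[
\psi=\sm(0.8-v),\qquad \psi_\lambda=\sm\big(0.8-v+\sm(\lambda-u)\big),\qquad
J=\psi_{0.99}+(\beta-z)_+\psi_{0.1}-(z-\beta)_+\psi,
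\]
\[
g_i(S)=1-\phi(a,d)+\epsilon\big(1.799-(1-y)_+J\big).
\]
The valuations are $w_i=\theta g_i/(4M)$, and rewards take values in $\{-1,1\}$.

\begin{lemma}
If $\epsilon_0$ is small enough, $g_i$ is monotone and submodular, with $g_i(\emptyset)=0$ and $g_i\le2$.
\end{lemma}

\begin{proof}
The functions $\psi$ and $\psi_\lambda$ are nonnegative, nonincreasing in $u$ and $v$, and convex in $u$. Moreover $\psi_\lambda\ge\psi$ and $\partial_v\psi_\lambda\le\partial_v\psi$. So $J$ is nonnegative and nonincreasing in $u$, $v$ and $z$, and $J_{uu}\ge0$. At $S=\emptyset$ it equals $1.799$. This proves everything except submodularity.

As $|S\cap Z_i|/k$ grows, $J$ has the successive slopes $-\psi_{0.1}\le-\psi\le0$. Each slope is nondecreasing in $u$ and $v$. So every second difference of $J$ that involves a light item is nonnegative. The same holds for $(1-y)_+$. Both factors are nonnegative and nonincreasing, so it holds for their product.

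It remains to fix the light items and consider $\phi+\epsilon(1-y)_+J$ as a function of the three heavy counts $a$, $u-a$ and $v$. It is $C^1$, so it suffices to show that its second derivatives are nonnegative on each piece of $\phi$. The pure second derivative in the first count is $\phi_{aa}+\epsilon(1-y)_+J_{uu}\ge0$. Each of the others is $\phi_{ad}$ or $\phi_{dd}$ plus $\epsilon(1-y)_+$ times a second derivative of $J$.

If $v\ge2$, then $J=0$. If $u\ge1$, then $J=(1+\beta-z)\psi$, whose second derivatives in $(u,v)$ are nonnegative. Otherwise $x<3$. The third derivatives of $J$ in $(u,v)$ are bounded by an absolute constant, so comparison with $u=1$ shows that its second derivatives are at least $-\cO(1-u)$. Lemma~\ref{lem:phi} gives $\phi_{ad},\phi_{dd}\ge c_0(1-a)\ge c_0(1-u)$, which dominates for small $\epsilon_0$.
\end{proof}

\paragraph{The optimum.}
Give agent $i$ the set $O_i$ and up to $k$ light items that lie in $Z_i$ alone. This is feasible because $2k\le b_i$. A heavy item has no owner with probability at most $e^{-m/4}\le\delta/2$. The expected number of items in $Z_i$ alone is at least $0.99k$. By Chernoff bounds, $a\ge1-\delta$ and $z\ge0.98$ with probability at least $1-\delta$.

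On that event $d=v=0$, $\phi\le2\delta$ and $J\le0.8+\delta-0.97\cdot0.8$. So this allocation satisfies
\begin{equation}\label{eq:opt}
\E g_i\ge1-4\delta+1.77\epsilon .
\end{equation}

\paragraph{Removing the owners.}
In a reference run, replace $1-\phi$ by $G(x)$ for all agents. Given the sets $C_i$ and $Z_i$, this run is independent of the owners. A bundle with $x\ge m$ always has $a\le x/m$. If $x<m$, the number of its items owned by $i$ is a sum of independent indicators with mean at most $kx/m\le k$. Bernstein's inequality gives $\Prb(a>x/m+\delta)\le e^{-k\delta^2/3}$. So the true and reference runs agree except with probability $MTe^{-k\delta^2/3}\le\delta$. We now work in the reference run.

\paragraph{The learner's welfare.}
Call a bundle \emph{typical} if both of the following hold:
\[
\text{(T1)}\ \ u\le2\beta x+\beta,\qquad\qquad \text{(T2)}\ \ y\ge1\ \text{ or }\ z\le\beta .
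\]
Under (T1), $\psi_\lambda=\sm(0.8+\lambda-x)$ for $\lambda\in\{0.1,0.99\}$. Indeed, $x\le3$ gives $u\le0.07$, while $x>3$ gives $v>2$ and both sides vanish. A typical bundle therefore has value
\begin{equation}\label{eq:typ}
\bar g_i=G(x)+\epsilon\Big(1.799-(1-y)_+\big[\sm(1.79-x)+(\beta-z)_+\,\sm(0.9-x)\big]\Big).
\end{equation}
This is at most $G(x)+\epsilon(0.01+x+1.79y)$. Any bundle has value at most $G(x)+1.8\epsilon$. In every allocation, the averages of $x$ and $y$ over agents are at most $1$ and $\beta$.

Call an agent \emph{starved} if its bundle has $x\le0.91$. The function $G$ is concave, and strongly concave on $[0,1]$ uniformly in $m$. Hence
\[
G(x)\le G(1)+G'(1)(x-1)-c_1\one[x\le0.91],\qquad G(1)\le1-1/e+\delta .
\]
Let $n_i$ count the rounds in which agent $i$ is starved. Let $U_i$ be the event that it ever receives an atypical bundle. Combine these bounds with~\eqref{eq:opt}, and charge $2\delta$ per round for the coupling. In units of $\theta/4$, the $(1-1/e)$-regret is at least
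\[
T\big[(1.77(1-1/e)-1.03)\epsilon-7\delta\big]+\frac1M\sum_i\E\big[c_1n_i-1.8\epsilon T\,\one_{U_i}\big].
\]
With $n^*=1.8\epsilon T/c_1$, this is at least
\begin{equation}\label{eq:reg}
\epsilon T\Big(0.08-1.8\max_i\Prb(U_i,\ n_i\le n^*)\Big).
\end{equation}

\begin{lemma}\label{lem:info}
If $\theta^2\epsilon^3T\le c_2MN^2$ for a small enough constant $c_2$, then $\Prb(U_i,\ n_i\le n^*)\le0.02$.
\end{lemma}

\begin{proof}
Condition on the sets $C_{i'},Z_{i'}$ of the other agents. Use~\eqref{eq:typ} for every bundle of agent $i$. This changes nothing up to and including the choice of its first atypical bundle. Stop just before the number of its starved rounds would exceed $n^*$, and let $Y$ be the transcript. It suffices to bound the probability that $Y$ contains an atypical bundle of $i$.

The transcript is independent of $C_i$. By a Chernoff bound, (T1) fails in some round with probability at most $Te^{-\beta k}\le0.01$.

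For (T2), let $\xi_j=\one[j\in Z_i]$, and let $\mathsf h$ be the entropy of one such bit. Let $\Delta_j$ be the total variation distance between the laws of $Y$ under $\xi_j=0$ and $\xi_j=1$, given the other bits $\xi_{-j}$. Then
\[
I(Z_i;Y)\le\sum_{j\in L}I(\xi_j;Y\mid\xi_{-j})\le\mathsf h\sum_{j\in L}\E\Delta_j .
\]
The first inequality uses independence of the bits. For the second, write the two laws as mixtures with a common component of mass $1-\Delta_j$, and use convexity of mutual information in the channel.

By~\eqref{eq:typ}, $\xi_j$ affects only rounds in which agent $i$ is starved, has $y<1$, and holds $j$. Let $N_j$ count these rounds. Then $\sum_jN_j\le n^*k/\beta^2$. In each of them the mean reward changes by at most $\theta\epsilon/(4Mk)$, and all means lie in $[0,1/2]$. The chain rule and Pinsker's inequality give
\[
\E\Delta_j^2\le\frac12\Big(\frac{\theta\epsilon}{Mk}\Big)^2\E[N_j\mid\xi_j=0]\le\Big(\frac{\theta\epsilon}{Mk}\Big)^2\E N_j .
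\]
By Cauchy--Schwarz, the average of $\E\Delta_j$ over $L$ is at most $\frac{\theta\epsilon}{Mk}\sqrt{n^*/(\beta M)}=\cO(\sqrt{c_2})$. Since $|L|\mathsf h\le k\ln(eM/\beta)$, we get $I(Z_i;Y)=\cO(\sqrt{c_2}\,k\ln M)$.

A bundle violating (T2) has fewer than $k/\beta^2$ light items, of which more than $\beta k$ lie in $Z_i$. If $Y$ and $Z_i$ were independent, this would occur with probability
\[
p_0\le T\Big(\frac{e}{\beta^2M}\Big)^{\beta k}\le M^{-\beta k/2}.
\]
By data processing, its true probability is at most $(I(Z_i;Y)+\ln2)/\ln(1/p_0)$. This is at most $0.01$ for small $c_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\epsilon^*=(c_2MN^2/T)^{1/3}$. Take $\epsilon$ to be the point of $[1000/m,\epsilon_0]$ nearest to $\epsilon^*$, and take $\theta=\min\{1,(\epsilon^*/\epsilon)^{3/2}\}$. Lemma~\ref{lem:info} applies, so~\eqref{eq:reg} shows that the regret is at least $\theta\epsilon T/100$. This is $\Omega(T)$ when $\epsilon^*$ lies above the interval, $\Omega((MN^2)^{1/3}T^{2/3})$ when it lies inside, and $\Omega(MN\sqrt T)$ when it lies below.
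\end{proof}

\end{document}
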